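# Affiliation networks with arbitrary degree parameters: the exact order of the maximum likelihood error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exponential family for affiliation networks whose sufficient statistic is the degree sequence. Zhang, Qian, Qin and Yan (2017) proved that the maximum likelihood estimator (MLE) is uniformly consistent when the numbers of events and actors are comparable and all parameters are at most $\tau\log n$ in absolute value, with $\tau<1/24$. We remove both assumptions. For every network size and every parameter vector, we determine up to constant factors the largest expected sup-norm error of the MLE, truncated at one, over a neighbourhood of that vector. This gives a necessary and sufficient condition for locally uniform consistency. The error has two terms that no estimator can avoid, and a third term due to bias that accumulates along the parameter scale. We also obtain a central limit theorem for arbitrary linear contrasts.

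**Key words:** Affiliation networks; Asymptotic normality; Bias; Consistency; Maximum likelihood estimators.

**Mathematics Subject Classification:** 62E20, 62F12.

## 1 Introduction

An affiliation network records which of $n$ actors take part in which of $m$ events, such as directors on boards or students in clubs. Events differ widely in popularity, and actors in activity. The basic model for this heterogeneity gives each node one parameter (Iacobucci and Wasserman, 1990). It is the two-mode counterpart of the $\beta$-model (Chatterjee et al., 2011; Yan et al., 2016). Up to signs it is also the model of Rasch (1960), and the Bradley–Terry model on a complete bipartite graph.

Haberman (1977) established consistency and asymptotic normality of the MLE for bounded parameters. Zhang et al. (2017) allowed $\|\boldsymbol\theta^*\|_\infty\le\tau\log n$ for $m$ and $n$ of the same order. They obtained the rate $e^{6\|\boldsymbol\theta^*\|_\infty}(\log n/n)^{1/2}$ for $\tau<1/24$, and asymptotic normality for $\tau<1/36$. Fan et al. (2023) treated a wider class of bipartite models. Chen et al. (2023) and Peng et al. (2025) allowed missing entries, with bounded parameters.

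Results for general comparison graphs also apply. Hendrickx et al. (2020), Chen (2023) and Han et al. (2026) relate the error to effective resistance. For $m\le n$, the theorem of Yang and Ma (2026) gives the rate $e^{2\|\boldsymbol\theta^*\|_\infty}(\log n)^{3/2}m^{-1/2}$. In the present model these bounds either assume a bounded parameter range or deteriorate exponentially with it. Chen et al. (2022) handle regularly spaced parameters over a long range by combining local estimators. Both Zhang et al. (2017) and Peng et al. (2025) observe that the behaviour of the MLE should depend on the whole configuration of the parameters, and leave this dependence open.

In this paper we determine that dependence. We give an explicit index $\Delta$ that matches the local worst-case error of the MLE from above and below, with no condition on $m/n$ or on the parameters. One of its terms is a bias, and this term can destroy consistency even when the linearized estimator is accurate at every node. For example, if $m=n$ and the two sets of parameters are equally spaced over $[0,\Lambda]$ and $[-\Lambda,0]$, the exact condition is $\Lambda=o(n^{1/2})$. The key step is a comparison lemma for the electrical network defined by the Fisher information. It bounds the potential of any unit current, locally, by that of the current between the extreme nodes.

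Section 2 describes the model. Section 3 states the results, Section 4 gives examples, and Section 5 contains a discussion. The proofs are in the appendix.

## 2 Model

### 2.1 Notations

Let $m,n\ge2$. Put $X_{ij}=1$ if actor $j$ takes part in event $i$, and $X_{ij}=0$ otherwise. The degrees are $d_i=\sum_jX_{ij}$ and $b_j=\sum_iX_{ij}$, and $\mathbf g=(d_1,\dots,d_m,b_1,\dots,b_{n-1})^\top$. Let $\sigma(t)=e^t/(1+e^t)$. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Constants are absolute unless stated otherwise.

### 2.2 An affiliation network model

The $X_{ij}$ are independent, with
$$\mathbb P(X_{ij}=1)=p_{ij}=\sigma(\alpha_i+\beta_j).$$
For identifiability $\beta_n=0$, and $\boldsymbol\theta=(\alpha_1,\dots,\alpha_m,\beta_1,\dots,\beta_{n-1})^\top$. The MLE $\widehat{\boldsymbol\theta}$ solves $\mathbb E_{\boldsymbol\theta}\mathbf g=\mathbf g$, and is unique when it exists. When it does not exist, we take its error to be infinite.

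Put $w_{ij}=p_{ij}(1-p_{ij})$, $v_i=\sum_jw_{ij}$ and $v_{m+j}=\sum_iw_{ij}$. Let $V=\operatorname{Cov}(\mathbf g)$ be the Fisher information matrix.

## 3 Asymptotic results

Let $v_{(1)}\le\dots\le v_{(m+n)}$ be the ordered $v_u$. Let $\mathbf h$ consist of the $m$ row sums and the first $n-1$ column sums of the array
$$w_{ij}\Big(p_{ij}-\frac12\Big)\Big(\frac1{v_i}+\frac1{v_{m+j}}\Big).$$
Define
$$D=\max_{1\le r\le m+n}\sqrt{\frac{\log(r+1)}{v_{(r)}}},\qquad R=\max_u\,(V^{-1})_{uu},$$
$$B=\|V^{-1}\mathbf h\|_\infty+\sum_{i,j}\frac{w_{ij}^3}{v_iv_{m+j}}\Big(\frac1{v_i}+\frac1{v_{m+j}}\Big),\qquad \Delta=D+\sqrt R+B.$$
In the statements below, these quantities are evaluated at $\boldsymbol\theta^*$. The main result is proved in Appendix A.

**Theorem 1.** *For all $m,n\ge2$, all $\boldsymbol\theta^*\in\mathbb R^{m+n-1}$ and all $\rho\in(0,1]$,*
$$c_\rho\min(1,\Delta)\le\sup_{\|\boldsymbol\theta-\boldsymbol\theta^*\|_\infty\le\rho}\mathbb E_{\boldsymbol\theta}\min\big(1,\|\widehat{\boldsymbol\theta}-\boldsymbol\theta\|_\infty\big)\le C\min(1,\Delta),$$
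*where $C$ is absolute and $c_\rho>0$ depends only on $\rho$. With $D+\sqrt R$ in place of $\Delta$, the lower bound holds for every estimator.*

*In particular, fix $\rho$ and take any sequence $(m,n,\boldsymbol\theta^*)$. The MLE exists with probability tending to one and is consistent in sup norm, uniformly over $\|\boldsymbol\theta-\boldsymbol\theta^*\|_\infty\le\rho$, if and only if $\Delta\to0$.*

**Remark 1.** The term $D$ measures the noise in the individual degrees, and $R$ is the largest Cramér–Rao bound. The vector $V^{-1}\mathbf h$ is the first-order bias of Cox and Snell (1968), with the leverage of $(i,j)$ replaced by $w_{ij}(1/v_i+1/v_{m+j})$. The sum in $B$ accounts for the bias that appears when tied parameters are moved slightly apart. The upper bound shows that the biases of all higher orders together are $O(\Delta)$.

The next result is proved in Appendix B.

**Theorem 2.** *Suppose that $\Delta\to0$.*

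*(a) For any sequence of nonzero vectors $\mathbf c$, with $s^2=\mathbf c^\top V^{-1}\mathbf c$, we have under $\boldsymbol\theta^*$*
$$\mathbf c^\top(\widehat{\boldsymbol\theta}-\boldsymbol\theta^*)=\mathbf c^\top V^{-1}(\mathbf g-\mathbb E\mathbf g)+o_p(s)+O_p\{\|\mathbf c\|_1(B+R)\}.$$
*If $\|\mathbf c\|_1(B+R)=o(s)$, then $\mathbf c^\top(\widehat{\boldsymbol\theta}-\boldsymbol\theta^*)/s$ converges in distribution to $N(0,1)$.*

*(b) If $B/\sqrt R\not\to0$, then for every fixed $\rho\in(0,1]$ there are parameters within distance $\rho$ of $\boldsymbol\theta^*$, and contrasts with at most four nonzero entries, whose standardized errors do not converge to $N(0,1)$.*

## 4 Examples

The following corollary is proved in Appendix C. Part (a) uses the linear design from the simulations of Zhang et al. (2017), with the sign of $\beta$ reversed.

**Corollary 1.** *Let $m\le n$.*

*(a) If $\alpha_i^*=\Lambda(m-i)/(m-1)$ and $\beta_j^*=-\Lambda(n-j)/(n-1)$, with $1\le\Lambda\le m$, then*
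$$\Delta\asymp\sqrt{\frac{\Lambda\log n}{m}}+\frac{\Lambda^2}{m},\qquad D+\sqrt R\lesssim\sqrt{\frac{\Lambda\log n}{m}}+\sqrt{\frac{\Lambda^3}{mn}}.$$

*(b) For every $\boldsymbol\theta^*$, $\min(1,\Delta)\lesssim e^{\|\boldsymbol\theta^*\|_\infty}(\log n/m)^{1/2}$.*

Take $m=n$ in (a). Locally uniform consistency holds exactly when $\Lambda=o(n^{1/2})$, although $D+\sqrt R\to0$ whenever $\Lambda=o(n^{2/3})$. Hence $B$ cannot be dropped from Theorem 1. Part (b) shows that Theorem 1 contains the consistency theorem of Zhang et al. (2017).

## 5 Summary and discussion

We have found the order of the sup-norm error of the MLE around every parameter configuration. The upper bound holds at $\boldsymbol\theta^*$ itself. The lower bound concerns the worst point in a neighbourhood of any fixed radius, and we do not claim it at the centre. Theorem 2(b) shows that a condition on $B$ is needed for asymptotic normality, but the condition in Theorem 2(a) need not be necessary for each individual contrast. The proofs use the independence of the edges and the fact that all event–actor pairs are observed.

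## Appendix

We begin with notation and four deterministic lemmas.

Place event $i$ at the *position* $x_i=\alpha_i$ and actor $j$ at $x_j=-\beta_j$. From now on $j$ denotes the actor node itself, $u,u'$ denote arbitrary nodes, and an *edge* is any event–actor pair. Put
$$y_u(x)=\sum_{u'\text{ on the other side}}\sigma(x_u-x_{u'}),\qquad Y_i=d_i,\qquad Y_j=m-b_j.$$
The likelihood equations are $y(\hat x)=Y$. By standard exponential family theory (Barndorff-Nielsen, 1978), $y$ is a diffeomorphism from positions modulo constants onto a convex set $\mathcal Z$. We denote its inverse by $x(\cdot)$. With $\operatorname{osc}\psi=\max\psi-\min\psi$, we have $\|\widehat{\boldsymbol\theta}-\boldsymbol\theta\|_\infty\le\operatorname{osc}(\hat x-x)\le2\|\widehat{\boldsymbol\theta}-\boldsymbol\theta\|_\infty$.

The Jacobian of $y$ is the Laplacian $L$ with weights $w_{ij}=\sigma'(x_i-x_j)$. Let $L^+$ be its pseudoinverse, and put
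$$\nabla_{ij}\psi=\psi_i-\psi_j,\qquad \mathcal E(\psi)=\sum_{i,j}w_{ij}(\nabla_{ij}\psi)^2,\qquad P_{uu'}=w_{uu'}/v_u.$$
A *source* is a vector $\ell$ whose entries sum to zero, and $\mathcal R(\ell)=\ell^\top L^+\ell$. If $\|\ell\|_1\le4$, we call $\ell$ a *unit source* and $\psi=L^+\ell$ a *unit potential*. The matrix $V$ arises from $L$ by deleting one node and changing the signs of the actor coordinates. Hence, for unit potentials,
$$\psi=\ell/v+P\psi,\qquad \operatorname{osc}\psi+\mathcal E(\psi)\lesssim R,\qquad 1/v_u\le R.\tag{1}$$

For real $t$ define
$$\mu(t)=\sum_i\sigma'(x_i-t),\qquad \nu(t)=\sum_j\sigma'(x_j-t),\qquad H(t)=\frac1{\mu(t)\nu(t)},\qquad H_u=H(x_u).$$
Let $\mu_t(i)=\sigma'(x_i-t)/\mu(t)$ and $\nu_t(j)=\sigma'(x_j-t)/\nu(t)$. These are probability distributions on the events and on the actors, and $\mu_t\psi$ denotes a mean. The rows of $P$ are $\nu_{x_i}$ and $\mu_{x_j}$.

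We constantly use $e^{-|t|}/4\le\sigma'(t)\le e^{-|t|}$ and $|(\log\sigma')'|\le1$. Thus moving $t$ and the positions by $O(1)$ changes $w,v,\mu,\nu,\mu_t,\nu_t,H,\mathcal E,\mathcal R$ by bounded factors. Also, the sum of $1/\mu(x_i)$ over the events in a unit interval is $O(1)$, and $H_u\le4/v_u$. Further,
$$\frac{\mu_t(i)}{v_i}\le H(s)\ \text{ for $s$ between $t$ and $x_i$},\qquad \frac{(P^r)_{uu'}}{v_{u'}}\le\min(H_u,H_{u'})\ \text{ for }r\ge1.\tag{2}$$
The first bound follows from $\mu(t)\ge e^{-|t-s|}\mu(s)$ and $v_i\ge e^{-|x_i-s|}\nu(s)$. The second follows from the first by averaging and reversibility.

Every statement about events has a counterpart for actors and a mirror image under $x\mapsto-x$. We use these without comment.

Order each side by position, so that $x_1\le\dots\le x_m$ for the events. Call $\psi$ *monotone* if it is nondecreasing in this order on each side. Differentiation gives $\frac d{dt}\mu_t\psi=2K_t(\psi)$, where
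$$\begin{aligned}K_t(\psi)&=\operatorname{Cov}_{\mu_t}\{\psi_i,\sigma(x_i-t)\}\\&=\sum_{i<k}\mu_t(i)\mu_t(k)(\psi_k-\psi_i)\,\sigma(x_k-t)\sigma(t-x_i)(1-e^{x_i-x_k}).\end{aligned}\tag{3}$$
For monotone $\psi$, therefore, $K_t(\psi)\ge0$, and $K_s(\psi)\asymp K_t(\psi)$ when $|s-t|\le1$. Likewise, the mean of $\psi$ under $\mu_t$ conditioned on a fixed set is nondecreasing in $t$. This is the classical monotone likelihood ratio property (Karlin, 1968). In particular, $P$ preserves monotone functions.

Let $\ell^\circ$ equal $1$ at the last event and the last actor, $-1$ at the first event and the first actor, and $0$ elsewhere. Put
$$\phi=L^+\ell^\circ,\qquad F(t)=\nu_t\phi.$$
Up to a constant, $\phi=\frac12\sum_{r\ge0}\{(I+P)/2\}^r(\ell^\circ/v)$, so $\phi$ is monotone. Thus $F$ is nondecreasing, $\int F'\lesssim R$, and $\phi_i=F(x_i)+\ell_i^\circ/v_i$.

The first lemma uses level sets about a median. Han et al. (2026, Lemma 2) use a related argument for a global bound.

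**Lemma 1.** *For every unit potential $\psi$ and every $t$, $\sum_{i,j}\mu_t(i)\nu_t(j)|\psi_i-\psi_j|\lesssim H(t)$. Hence $G(t)=\nu_t\psi$ satisfies*
$$|G'(t)|+\mu_t|\psi-G(t)|+\nu_t|\psi-G(t)|\lesssim H(t).$$

*Proof.* Sum $L\psi=\ell$ over $\{\psi>c\}$. This gives $\sum w_{ij}|\nabla_{ij}\psi|\le2$, where the sum is over edges with exactly one end in that set. Also $w_{ij}\ge\mu_t(i)\nu_t(j)/\{4H(t)\}$. If $c$ is a $\nu_t$-median of $\psi$, we get $\mu_t(\psi-c)_+\le16H(t)$, and the same for the negative part. Similarly $\nu_t|\psi-c'|\lesssim H(t)$ for a $\mu_t$-median $c'$. Finally, $|c-c'|\le2\mu_t|\psi-c|$. ∎

For $\phi$ the reverse inequality also holds.

**Lemma 2.** *(a) For $x_1\le s\le x_m$, $H(s)\lesssim F'(s)+\mu_s|\phi-F(s)|$.*

*(b) $\sum_uv_uH_u^2\lesssim R$.*

*Proof.* (a) If $s\ge x_m-1$, then $\mu_s(m)\{\phi_m-F(s)\}\ge\mu_s(m)/v_m\gtrsim H(s)$. Otherwise take $t\in[s,s+1]$ and sum $L\phi=\ell^\circ$ over $\{u:x_u>t\}$:
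$$1\le\sum_{x_i\le t<x_j}w_{ij}(\phi_j-\phi_i)+\sum_{x_j\le t<x_i}w_{ij}(\phi_i-\phi_j).$$
For fixed $i$ in the first sum, the weighted mean of $\phi_j$ is its conditional mean under $\nu_{x_i}$ given $x_j>t$. This is at most the corresponding mean $F_+$ under $\nu_t$, and $F_+\ge F(t)$. So we may replace $\phi_j-\phi_i$ by the nonnegative quantity $F_+-F(t)+|\phi_i-F(t)|$. On these edges $w_{ij}\le16\mu_t(i)\nu_t(j)/H(t)$. Treating the second sum symmetrically gives
$$H(t)\lesssim\operatorname{Cov}_{\nu_t}(\phi_j,1_{\{x_j>t\}})+\mu_t|\phi-F(t)|.$$
Integrate over $t\in[s,s+1]$. For actors with $x_j\le x_{j'}$, the length of $[x_j,x_{j'}]\cap[s,s+1]$ is $\lesssim\sigma(x_{j'}-s)-\sigma(x_j-s)$. Writing the covariance as a sum over pairs therefore bounds its integral by $CF'(s)$. The last term is $\lesssim\mu_s|\phi-F(s)|+F'(s)$.

(b) For an event, $v_iH_i^2=H_i/\mu(x_i)$. By (a) and (1),
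$$\sum_iv_iH_i^2\lesssim R+\sum_i\frac{F'(x_i)}{\mu(x_i)}+\sum_{i,k}\frac{e^{-|x_i-x_k|}}{\mu(x_i)^2}|\phi_k-\phi_i|.$$
The first sum is $\lesssim\int F'\lesssim R$. Put $U_i=\sum_{k\ge i}e^{-x_k}$, so that $\mu(x_i)\ge e^{x_i}U_i/4$. In the second sum, the pairs $i\le r<k$ give $\phi_{r+1}-\phi_r$ a coefficient of at most
$$16U_{r+1}\sum_{i\le r}\frac{U_i-U_{i+1}}{U_i^2}\le16U_{r+1}\sum_{i\le r}\Big(\frac1{U_{i+1}}-\frac1{U_i}\Big)\le16.$$
The pairs $k\le r<i$ are symmetric. So the second sum is $\lesssim\operatorname{osc}\phi\lesssim R$. ∎

The next lemma is the main tool. Put $\gamma(t)=\sum_i\mu_t(i)^2\sigma'(x_i-t)/v_i$.

**Lemma 3.** *(a) Let $\|\tilde x-x\|_\infty\le\eta\le1$, and mark quantities computed at $\tilde x$ by a tilde. If $\psi$ is a unit potential at $\tilde x$ and $|\tilde t-t|\le1$, then*
$$|\tilde K_{\tilde t}(\tilde P\psi)|\lesssim K_t(\phi)+\eta^2\gamma(t).$$

*(b) Let $0<a<1$. Suppose that distinct event positions are at least $a$ apart, and that no position has $\mu_t$-mass above $1-a$. Then $\gamma(t)\lesssim a^{-3}K_t(\phi)$.*

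*Proof.* All indices in this proof are events. Put $G(s)=\tilde\nu_s\psi$ and $g_k=(\tilde P\psi)_k=G(\tilde x_k)$. By Lemma 1, (1) and (2),
$$|G'(s)|+\mu_s|g-G(s)|\lesssim H(s),\qquad |g_k-G(x_k)|\lesssim H_k.\tag{4}$$

*Step 1: tails.* We claim that for $x_1\le r<x_m$,
$$\sum_{x_k>r}e^{-x_k}|g_k-G(r)|\lesssim\Sigma:=\sum_{x_k>r}e^{-x_k}\{\phi_k-F(r)+H(r)\}.\tag{5}$$
Note that $\phi_k\ge F(r)$ here. Let $s_0$ be the least $s\in[r,x_m]$ with $\mu_s(x>r)\ge1/2$, or $s_0=x_m$ if there is none. If $s_0=r$, then (4) gives $\mu_r|g-G(r)|\lesssim H(r)\mu_r(x>r)$, which implies (5).

Suppose $s_0>r$. For $s\in[r,s_0]$ we have $\mu_s(x\le r)\ge1/2$. Therefore $\mu(s)\asymp e^{r-s}\mu(r)$, $H(r)\lesssim H(s)$, and $\mu_s\asymp\mu_r$ on $\{x\le r\}$. By (4), $G(s)$ is within $CH(s)$ of the conditional $\mu_r$-mean of $g$ on this set. Hence $|G(s)-G(r)|\lesssim H(s)$.

For $x_k>r$ put $t_k=\min(x_k,s_0)$, and let $W=\sum_{x_k>r}e^{-x_k}H(t_k)$. The estimate for $\mu(s)$ gives
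$$e^{t_k-x_k}/\mu(t_k)\asymp\mu_{s_0}(k).\tag{6}$$
The terms with $x_k\le s_0$ on the left of (5) total $O(W)$. By (4) at $s_0$, the remaining terms total $O\{W+e^{-s_0}/\nu(s_0)\}$. If there are any such terms, then $\mu_{s_0}(x>r)\ge1/2$. Since $e^s\nu(s)$ is nondecreasing, (6) then gives
$$W\asymp\sum_{x_k>r}\mu_{s_0}(k)\frac{e^{-t_k}}{\nu(t_k)}\gtrsim\frac{e^{-s_0}}{\nu(s_0)}.$$
So it suffices to show that $W\lesssim\Sigma$.

Apply Lemma 2(a) at $t_k$. We have $F'(t_k)\lesssim F(t_k)-F(r)$ if $t_k\ge r+1$, and $F'(t_k)\lesssim H(r)$ otherwise. By Lemma 1, the events in $\{x\le r\}$ contribute $O\{H(r)\}$ to $\mu_{t_k}|\phi-F(r)|$. Monotonicity now gives
$$H(t_k)\lesssim\phi_k-F(r)+H(r)+\sum_{l>k}\frac{e^{t_k-x_l}}{\mu(t_k)}\{\phi_l-F(r)\}.$$
Multiply by $e^{-x_k}$ and sum over $k$. By (6), the coefficient of $e^{-x_l}\{\phi_l-F(r)\}$ in the double sum is $O(1)$. This proves (5).

*Step 2: centring at a median.* Choose $k_*$ so that $\{k\le k_*\}$ and $\{k\ge k_*\}$ both have $\mu_t$-mass at least $1/2$, and put $z=x_{k_*}$. By reflection, assume $z\le t$. Let $J=[z-1,t+1]$ and
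$$f_k=|\phi_k-\phi_{k_*}|,\quad \pi_k=|\sigma(x_k-t)-\sigma(z-t)|,\quad \bar f=\mu_tf,\quad\bar\pi=\mu_t\pi.$$
Keeping only the pairs $i\le k_*\le k$ in (3) gives
$$K_t(\phi)\ge\sum_{i\le k_*\le k}\mu_t(i)\mu_t(k)(f_i+f_k)(\pi_i+\pi_k).$$
This controls $\mu_t(f\pi)$, and also the products in $\bar f\bar\pi$ that come from opposite sides of $k_*$. The products from the same side are at most $\mu_t(f\pi)$, by Chebyshev's sum inequality. Thus
$$\mu_t\{(\pi+\bar\pi)(f+\bar f)\}\lesssim K_t(\phi).\tag{7}$$

For $s\in J$ we have $\mu(s)\asymp e^{t-s}\mu(t)$, because $\mu_t(k\le k_*)\ge1/2$. So $\mu_s\lesssim\mu_t$ everywhere, and $\mu_s\asymp\mu_t$ on $\{k\le k_*\}$.

Let $k\ne k_*$, and let $s\in J$ lie between $z$ and $x_k$. Then $F(z)$, $F(s)$ and $F(x_k)$ lie between $\phi_{k_*}$ and $\phi_k$. Hence $\min(1,|x_k-z|)F'(s)\lesssim f_k$, and Lemma 2(a) yields
$$\min(1,|x_k-z|)\,H(s)\lesssim f_k+\bar f.\tag{8}$$
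Integrating $\sigma'$ also gives
$$\min(1,|x_k-z|)\{\sigma'(z-t)+\sigma'(x_k-t)\}\lesssim\pi_k.\tag{9}$$

Call $k$ *near* if $|x_k-z|\le1$, and *far* otherwise. Let $c_0$ be the conditional $\mu_t$-mean of $g$ on $\{k\le k_*\}$. By (4), $|G(s)-c_0|\lesssim H(s)$ on $J$. So $|g_i-c_0|\lesssim H(z)$ for near $i$. By (8), $|g_k-c_0|\lesssim f_k+\bar f$ for far $k$ with $x_k\in J$.

On each of the two tails outside $J$, $\pi_k$ is constant up to a bounded factor. Apply (5) with $r=t+1$ and its mirror image with $r=z-1$, bounding $H(r)$ by (8). Together with (7), this gives
$$\sum_{k\text{ far}}\mu_t(k)(\pi_k+\bar\pi)|g_k-c_0|\lesssim K_t(\phi).\tag{10}$$

*Step 3: proof of (a).* We have
$$|\tilde K_{\tilde t}(g)|\lesssim\sum_{i,k}\mu_t(i)\mu_t(k)\,|g_k-g_i|\,|\sigma(\tilde x_k-\tilde t)-\sigma(\tilde x_i-\tilde t)|.$$
Suppose $k$ is far. Removing the tildes changes the last factor by $O\{\sigma'(x_k-t)+\sigma'(x_i-t)\}$. By (9), that factor is therefore $\lesssim\pi_k+\pi_i$. If $i$ is near, (8) gives $|g_i-c_0|\lesssim f_k+\bar f$. By (7) and (10), the pairs with a far member contribute $O\{K_t(\phi)\}$.

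If $i$ and $k$ are both near, the product of the two differences is
$$\lesssim H(z)\sigma'(z-t)\{(x_k-z)^2+(x_i-z)^2+\eta^2\}.$$
By (7)–(9), the first two terms contribute $O\{K_t(\phi)\}$. The number of near events is $O\{\mu(z)\}$, so $\mu_t(\text{near})H(z)\lesssim\mu_t(k)/v_k$ for every near $k$. The last term therefore contributes $O\{\eta^2\gamma(t)\}$.

*Step 4: proof of (b).* By (2), $\mu_t(k)/v_k\le H(s_k)$, where $s_k$ is the point of $J$ nearest to $x_k$. If $x_k\ne z$, then (8) and (9) give
$$\sigma'(x_k-t)H(s_k)+\sigma'(z-t)H(z)\lesssim a^{-2}\pi_k(f_k+\bar f).$$
Sum over these $k$ with weights $\mu_t(k)$, and use (7). The first term bounds the part of $\gamma(t)$ with $x_k\ne z$. The second gives $\sigma'(z-t)H(z)\lesssim a^{-3}K_t(\phi)$, which bounds the rest. ∎

For an actor $j$ put $\kappa_j=K_{x_j}(\phi)$ and $\gamma_j=\gamma(x_j)$. Define $\kappa_i$ and $\gamma_i$ by exchanging the sides, so that $\kappa_i=F'(x_i)/2$. Put also
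$$\mathcal B_u(\psi)=\sum_{u'}P_{uu'}\{\sigma(x_{u'}-x_u)-\tfrac12\}(\psi_{u'}-\psi_u),\qquad \omega(\ell)=(I+P)(|\ell|/v).$$
By (1) and reversibility, $\sum_u\omega_u(\ell)\le2R\|\ell\|_1$.

**Lemma 4.** *Let $\ell$ be a unit source, $\psi=L^+\ell$, and $\|\tilde x-x\|_\infty\le\eta\le1$.*

*(a) $|\tilde{\mathcal B}_u(\tilde L^+\ell)|\lesssim\kappa_u+\eta^2\gamma_u+\omega_u(\ell)$, and $|\mathcal B_u(\phi)-\kappa_u|\le\omega_u(\ell^\circ)$.*

*(b) $B+R\asymp\sum_u(\kappa_u+\gamma_u)+R\asymp\tilde B+\tilde R$. Hence $\min(1,\tilde\Delta)\asymp\min(1,\Delta)$.*

*(c) For $u,u'$ on the same side, $|(P^2\psi)_u-(P^2\psi)_{u'}|\lesssim|(P\phi)_u-(P\phi)_{u'}|$.*

*(d) There are numbers $\Gamma_{ij}\ge H_i+H_j$, not depending on $\ell$, such that*
$$|\nabla_{ij}P\psi|\lesssim\Gamma_{ij}\lesssim R,\qquad\sum_{i,j}w_{ij}\Gamma_{ij}^2\lesssim R.$$

*Proof.* (a) By (1), $\mathcal B_j(\psi)$ differs from $K_{x_j}(\psi)$ by at most $|\ell_j|/v_j$, and from $K_{x_j}(P\psi)$ by at most $\omega_j(\ell)$. The same holds at $\tilde x$. Now apply Lemma 3(a).

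(b) Collecting terms by edges gives
$$\sum_u\mathcal B_u(\psi)=\sum_{i,j}w_{ij}(p_{ij}-\tfrac12)(1/v_i+1/v_j)\nabla_{ij}\psi.$$
So $\|V^{-1}\mathbf h\|_\infty\asymp\sup|\sum_u\mathcal B_u(\psi)|$, the supremum being over unit potentials. The second term of $B$ equals $\sum_u\gamma_u$. The claims follow from (a), used also with $x$ and $\tilde x$ exchanged.

(c) Lemma 3(a) with $\eta=0$ gives $|\frac d{dt}\mu_t(P\psi)|\lesssim\frac d{dt}\mu_t\phi$. Integrate.

(d) Take
$$\Gamma_{ij}=H_i+H_j+\sum_{j'}P_{ij'}|(P\phi)_{j'}-(P\phi)_j|.$$
By (1) and (2), $|(P^r\psi-P^{r+1}\psi)_u|\lesssim H_u$ for $r\ge1$. So $\nabla_{ij}P\psi=(P^3\psi)_i-(P^2\psi)_j+O(H_i+H_j)$, which is $O(\Gamma_{ij})$ by (c). The bound $\Gamma_{ij}\lesssim R$ follows from (1). By Lemma 2(b) and Jensen's inequality, $\sum w_{ij}\Gamma_{ij}^2\lesssim R+\mathcal E(P\phi)$. Finally $\mathcal E(P\phi)\le\mathcal E(\phi)\lesssim R$, because $P$ is reversible with spectrum in $[-1,1]$. ∎

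### Appendix A: Proofs for Theorem 1

We reveal the edges in random order and follow the solution of the likelihood equations. To cover the lower bound as well, we allow the noise to be partly averaged.

Let $x^*$ be the true positions. A *site* is a maximal set of nodes on one side with the same true position. Let $\bar\Pi$ average a vector within sites. For $\lambda\in(0,1]$ put $\Pi=\lambda I+(1-\lambda)\bar\Pi$. For an edge $e=(i,j)$ put
$$\xi_e=X_{ij}-p^*_{ij},\qquad\zeta_e=\Pi(1_i-1_j),$$
where $1_u$ is a coordinate vector. Since $\Pi$ is an average of permutations that preserve $x^*$, we have $\Pi Y=y(x^*)+\sum_e\xi_e\zeta_e$ and
$$\begin{gathered}\sum_ew_e^*(\varphi^\top\zeta_e)^2\le\mathcal E^*(\varphi)\ \text{ for all }\varphi,\qquad\sum_ew_e^*|\zeta_{e,u}|=v_u^*,\\ \sum_ew_e^*\zeta_{e,u}^2=v_u^*(\Pi^2)_{uu},\qquad\sum_ew_e^*|\zeta_{e,i}\zeta_{e,j}|=w_{ij}^*.\end{gathered}\tag{A1}$$

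Let $\epsilon$ be any positive number below a small absolute constant, and assume that $R\le\epsilon^2$ and $D\le1$. The constants in Lemmas 5 and 6 do not depend on $\epsilon$ or $\lambda$. Put $\mathcal G_r=\{y(x):\operatorname{osc}(x-x^*)\le r\}$.

Let $\dot x_e(y)$ and $\ddot x_e(y)$ be the first two derivatives of $x(\cdot)$ in the direction $\zeta_e$. Near $x^*$, $\dot x_e=L^+\zeta_e$ has oscillation $O(\epsilon^2)$. Hence, if $y\in\mathcal G_r$ with $r\le2\epsilon$, then $y+s\zeta_e\in\mathcal G_{r+\epsilon}$ for $|s|\le2$. Differentiating the likelihood equations twice gives, for any source $\ell$ and $\varphi=L^+\ell$,
$$\ell^\top\ddot x_e=\sum_{i,j}w_{ij}(2p_{ij}-1)\nabla_{ij}\varphi\,(\nabla_{ij}\dot x_e)^2=2\sum_u\frac{\zeta_{e,u}^2}{v_u}\mathcal B_u(\varphi)+r_e(\ell;y).\tag{A2}$$
Here everything is evaluated at $x(y)$, and the last equality defines $r_e$. Let $\mathcal S$ be the set of differences of two event rows of $(P^*)^2$.

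**Lemma 5.** *Let $y\in\mathcal G_{2\epsilon}$ and $y^e=y+s_e\zeta_e$, with arbitrary $|s_e|\le2$.*

*(a) For every source $\ell$,*
$$\sum_ew_e^*\{\ell^\top\dot x_e(y^e)\}^2\lesssim\mathcal R(\ell),\qquad\sum_ew_e^*\{\ell^\top\dot x_e(y^e)-\ell^\top(L^*)^+\zeta_e\}^2\lesssim\epsilon^2\mathcal R(\ell).$$

*(b) For every unit source $\ell$, $\sum_ew_e^*|r_e(\ell;y^e)|\lesssim R$. Moreover, $\sum_ew_e^*\max_{\ell\in\mathcal S}|r_e(\ell;y^e)|\lesssim R$.*

*Proof.* Unmarked quantities are evaluated at $x=x(y)$, and a superscript $e$ refers to $x^e=x(y^e)$. Put $\psi^e=\dot x_e(y^e)$. For a family indexed by $e$, write $\|a^e\|_*^2=\sum_ew_e^*(a^e)^2$. By (1), $\mathcal E(x^e-x)\lesssim R$. Also $|w_{ij}^e-w_{ij}|\lesssim w_{ij}|\nabla_{ij}(x^e-x)|$.

(a) Let $C_0<\infty$ be the least constant such that $\|\ell^\top\psi^e\|_*^2\le C_0\mathcal R(\ell)$ for all sources. With $\varphi=L^+\ell$,
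$$\ell^\top\psi^e=\varphi^\top\zeta_e+\varphi^\top(L-L^e)\psi^e.$$
By the Cauchy–Schwarz inequality,
$$\|\varphi^\top(L-L^e)\psi^e\|_*^2\lesssim R\sum_{i,j}w_{ij}(\nabla_{ij}\varphi)^2\|\nabla_{ij}\psi^e\|_*^2\lesssim C_0R^2\mathcal R(\ell).$$
With (A1) this gives $C_0\lesssim1+C_0R^2$, so $C_0\lesssim1$. The second claim follows from the same two displays, (A1), and $\mathcal E\{\varphi-(L^*)^+\ell\}\lesssim\epsilon^2\mathcal R(\ell)$.

(b) Let $\varphi$ be any unit potential at $x^e$. Then
$$\|(L-L^e)\varphi\|_1\lesssim\{\mathcal E(x^e-x)\mathcal E(\varphi)\}^{1/2}\lesssim1,$$
so $\varphi$ is a bounded multiple of a unit potential at $x$. Moreover,
$$|(P^e\varphi-P\varphi)_u|\lesssim\epsilon\sum_{u'}P_{uu'}|\varphi_{u'}-(P\varphi)_u|.\tag{A3}$$
This is $O(H_u)$ by Lemma 1. Lemma 4(d) therefore gives
$$|\nabla_{ij}P^e\varphi|\lesssim\Gamma_{ij}.\tag{A4}$$

Write $\psi^e=\varsigma^e+\chi^e$, with $\varsigma^e=\zeta_e/v^e$ and $\chi^e=P^e\psi^e$. The main term of (A2) results from replacing $(\nabla_{ij}\psi^e)^2$ by $(\varsigma_i^e)^2+(\varsigma_j^e)^2$. Hence, by (1) and (A4),
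$$|r_e(\ell;y^e)|\lesssim\sum_{i,j}w_{ij}\Big(\Gamma_{ij}+\frac{|\ell_i|}{v_i}+\frac{|\ell_j|}{v_j}\Big)q_{ij}^e,\tag{A5}$$
where
$$q_{ij}^e=|\varsigma_i^e\varsigma_j^e|+(|\varsigma_i^e|+|\varsigma_j^e|)\Gamma_{ij}+(\nabla_{ij}\chi^e)^2.$$
Put $Q_{ij}=\sum_ew_e^*q_{ij}^e$. By (A1) and (2), the first two terms contribute $O(\Gamma_{ij})$ to $Q_{ij}$.

For the third term, let $\ell'$ be the difference of rows $i$ and $j$ of $P$. Part (a) and Lemma 4(d) give
$$\|\nabla_{ij}P\psi^e\|_*^2\lesssim\mathcal R(\ell')=\nabla_{ij}PL^+\ell'\lesssim\Gamma_{ij}.$$
Put $N_u=\big\|\sum_{u'}P_{uu'}|\psi_{u'}^e-(P\psi^e)_u|\big\|_*$. Then (A3) gives $Q_{ij}\lesssim\Gamma_{ij}+N_i^2+N_j^2$.

By (2), $(P|\varsigma^e|)_u\lesssim H_u$, and by (A1), $\sum_ew_e^*(P|\varsigma^e|)_u\lesssim1$. So $\|(P|\varsigma^e|)_u\|_*^2\lesssim H_u$. Substitute $\psi^e=\varsigma^e+(P^e-P)\psi^e+P\psi^e$ for the term $\psi^e_{u'}$ in $N_u$. The triangle inequality and (A3) yield
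$$N_u\lesssim\epsilon(PN)_u+\sum_{u'}P_{uu'}\Gamma_{uu'}^{1/2},$$
where $\Gamma_{ji}=\Gamma_{ij}$. The matrix $P$ is a contraction in the sup norm and in the $v$-weighted $\ell_4$ norm, so the first term can be absorbed in both. We get $\max N_u^2\lesssim R$ and $\sum v_uN_u^4\lesssim R$. Therefore $\max Q_{ij}\lesssim R$ and $\sum w_{ij}Q_{ij}^2\lesssim R$.

Now sum (A5) over $e$ with weights $w_e^*$. By the Cauchy–Schwarz inequality, $\sum w_{ij}\Gamma_{ij}Q_{ij}\lesssim R$. The other terms are at most $\|\ell\|_1\max Q_{ij}$. For $\ell\in\mathcal S$, (2) gives $|\ell_u|/v_u\lesssim H_u$, so (A5) holds with $\Gamma_{ij}$ alone, uniformly in $\ell$. ∎

Let $e_1,\dots,e_{mn}$ be a uniformly random ordering of the edges, independent of $X$. Put $y_r=y(x^*)+\sum_{q\le r}\xi_{e_q}\zeta_{e_q}$. Let $\mathcal F_r$ be generated by the first $r$ edges and their values. Let $T$ be the first $r$ with $y_r\notin\mathcal G_\epsilon$, or $mn$ if there is none. Define
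$$\delta=x(y_T)-x^*,\qquad\Omega=\{\operatorname{osc}\delta\le\epsilon\}.$$
Always $\operatorname{osc}\delta\le2\epsilon$. On $\Omega$ we have $T=mn$ and $y_T=\Pi Y$.

The variable $\xi_e$ takes only the values $1-p_e^*$ and $-p_e^*$. Taylor's formula therefore gives, for a probability measure $\tau_e$ on $[-1,1]$,
$$x(y+\xi_e\zeta_e)-x(y)=\xi_e\int_{-p_e^*}^{1-p_e^*}\dot x_e(y+s\zeta_e)\,ds+\frac{w_e^*}2\int\ddot x_e(y+s\zeta_e)\,\tau_e(ds).$$
Sum this over the steps $r\le T$ and use (A2):
$$\ell^\top\delta=\ell^\top M+A(\ell)+Z(\ell).\tag{A6}$$
Here $M$ is the martingale formed by the first integrals, $A(\ell)$ collects the main terms of (A2), and $Z(\ell)$ collects the remainders $r_e$.

**Lemma 6.** *Put $\bar B=\sum_u(\Pi^2)_{uu}(\kappa_u+\gamma_u)$. With all quantities evaluated at $x^*$:*

*(a) For every source, $\mathbb E(\ell^\top M)^4\lesssim\mathcal R(\ell)^2$ and $\mathbb E\{\ell^\top M-\ell^\top L^+(y_T-y_0)\}^2\lesssim\epsilon^2\mathcal R(\ell)$.*

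*(b) For every unit source, $|A(\ell)|\lesssim\bar B+R$ and $\mathbb E|Z(\ell)|\lesssim R$.*

*(c) $\operatorname{osc}\delta\le C\bar B+W$ for a random variable $W\ge0$ with $\mathbb EW\lesssim D+\sqrt R$.*

*Proof.* We first transfer Lemma 5 to the random path. Let $\Phi_e\ge0$ be functions that vanish outside $\mathcal G_\epsilon$. Suppose that $\sum_e\Phi_e(y+s_e\zeta_e)\le K$ for all $y$ and all $|s_e|\le1$. We claim that
$$\mathbb E\Big\{\sum_{q>r}\Phi_{e_q}(y_{q-1})\,\Big|\,\mathcal F_r\Big\}\le K.\tag{A7}$$
Given $\mathcal F_r$, order the remaining edges by independent uniform times $U_e\in[0,1]$. Put $y(t)=y_r+\sum_{U_e\le t}\xi_e\zeta_e$, and let $y^{-e}(t)$ be this sum with $e$ omitted. The sum in (A7) equals $\sum_e\Phi_e\{y^{-e}(U_e)\}$. Since $U_e$ is independent of $y^{-e}(\cdot)$, its conditional mean is that of $\int_0^1\sum_e\Phi_e\{y^{-e}(t)\}\,dt$. Now $y^{-e}(t)=y(t)+s_e\zeta_e$ with $|s_e|\le1$, which proves (A7).

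For $y\in\mathcal G_\epsilon$, we take $\Phi_e(y)$ to be the supremum over $|s|\le1$ of one of the summands in Lemma 5, evaluated at $y+s\zeta_e$. If some $\Phi_e(y+s_e\zeta_e)$ is nonzero, then $y\in\mathcal G_{2\epsilon}$. So Lemma 5 supplies $K$.

(a) Let $a_q$ be the increments of $\ell^\top M$. By (A7), $\mathbb E(\sum_{q>r}a_q^2\mid\mathcal F_r)\lesssim\mathcal R(\ell)$. By the Cauchy–Schwarz inequality, $a_r^2\lesssim R\,\mathcal R(\ell)$. The square function inequality of Burkholder (1973) gives
$$\mathbb E(\ell^\top M)^4\lesssim\mathbb E\Big(\sum_ra_r^2\Big)^2\le2\,\mathbb E\sum_ra_r^2\Big(a_r^2+\sum_{q>r}a_q^2\Big)\lesssim\mathcal R(\ell)^2.$$
The second claim follows from (A7) and the second bound in Lemma 5(a).

(b) Lemma 4(a) bounds $|\mathcal B_u(L^+\ell)|$ throughout $\mathcal G_{2\epsilon}$ by $C\{\kappa_u+\gamma_u+\omega_u(\ell)\}$. Each edge is used at most once, so (A1) gives the bound on $A(\ell)$. Lemma 5(b) and (A7) give the bound on $Z(\ell)$, and also $\mathbb E\max_{\ell\in\mathcal S}|Z(\ell)|\lesssim R$.

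(c) Let $\ell$ be the difference of rows $k$ and $i$ of $P^2$. Lemma 4(c) gives $\mathcal R(\ell)\lesssim|F(x_k)-F(x_i)|$. By (a), the variables $S_i=(P^2M)_i$ satisfy $\mathbb E(S_k-S_i)^4\lesssim\{F(x_k)-F(x_i)\}^2$.

We use Theorem 10.2 of Billingsley (1999): if $\mathbb E(S_k-S_i)^4\le(t_k-t_i)^2$ for a nondecreasing sequence $t_i$, then $\mathbb P(\max_k|S_k-S_1|\ge a)\lesssim(t_m-t_1)^2/a^4$. It gives $\mathbb E\max_{\ell\in\mathcal S}|\ell^\top M|\lesssim\sqrt R$.

Expanding $y(x^*+\delta)=y_T$ gives
$$\|\delta-P\delta\|_\infty\le\|(y_T-y_0)/v\|_\infty+C\epsilon\operatorname{osc}\delta.$$
The actor entries of $P\delta$ are averages of event entries of $\delta$. Hence
$$\operatorname{osc}\delta\le\max_{\ell\in\mathcal S}|\ell^\top\delta|+6\|\delta-P\delta\|_\infty,$$
and the term $C\epsilon\operatorname{osc}\delta$ can be absorbed on the left.

Since $y_r$ is a martingale and $v$ is constant on sites, $\mathbb E\|(y_T-y_0)/v\|_\infty\le\mathbb E\|(Y-y_0)/v\|_\infty$. For $a\ge1$, Bernstein's inequality and $D\le1$ give
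$$\mathbb P\{\|(Y-y_0)/v\|_\infty>aD\}\le2\sum_re^{-3aD^2v_{(r)}/8}\le2\sum_{r\ge1}(r+1)^{-3a/8}.$$
So this mean is $O(D)$. Together with (A6) and the bounds in the proof of (b), this proves (c). ∎

The lower bound needs one more lemma, because the path leaves $\mathcal G_\epsilon$ when the bias is large. Let $\operatorname{sp}(x)$ be the range of the event positions plus the range of the actor positions. The proof is a Schur convexity argument (see Marshall and Olkin, 1979).

**Lemma 7.** *If $Y\in\mathcal Z$, then $\Pi Y\in\mathcal Z$ and $\operatorname{sp}\{x(\Pi Y)\}\le\operatorname{sp}\{x(Y)\}$.*

*Proof.* The set $\mathcal Z$ is convex and invariant under permutations of each side. So it contains $Y^t=tY+(1-t)\bar\Pi Y$ for $0\le t\le1$. The function $t\mapsto\operatorname{sp}\{x(Y^t)\}$ is a maximum of finitely many smooth functions. Almost everywhere its derivative is $\phi^\top(Y-\bar\Pi Y)$, where $\phi$ is the monotone potential at $x(Y^t)$.

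On each side, the entries of $x$ and of $y(x)$ are ordered in the same way. So within a site, $Y_u<Y_{u'}$ implies $\phi_u\le\phi_{u'}$ when $t>0$. By Chebyshev's sum inequality the derivative is nonnegative. ∎

**Proof of Theorem 1.** *Upper bound.* By Lemma 4(b), it suffices to treat $\boldsymbol\theta=\boldsymbol\theta^*$. Take $\lambda=1$ and a fixed small $\epsilon$. We may assume that $\Delta\le\epsilon$. On $\Omega$ the MLE exists and $\hat x-x^*=\delta$. Off $\Omega$ we have $\operatorname{osc}\delta>\epsilon$. Lemmas 6(c) and 4(b) therefore give
$$\mathbb E\min\{1,\operatorname{osc}(\hat x-x^*)\}\le\epsilon^{-1}\mathbb E\operatorname{osc}\delta\lesssim\Delta.$$

*Lower bound for every estimator.* From here on, constants may depend on $\rho$. We use the following form of the Le Cam and Fano bounds (Tsybakov, 2009, Theorems 2.2 and 2.5). Take $r+1\ge2$ parameter points at pairwise distances at least $a$. Suppose their Kullback–Leibler divergences to one of them are at most $c\log(r+1)$, for a small absolute $c$. Then, at one of these points, any estimator errs by at least $a/2$ with probability bounded away from zero.

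If $\operatorname{osc}\varphi\le1$, the divergence between $x^*+\varphi$ and $x^*$ is $O\{\mathcal E(\varphi)\}$. Let $r$ attain the maximum in $D$. Use $x^*$ and the points $x^*+a1_u$ for the $r$ nodes of least $v_u$, with $a=c\min(\rho,D)$. This gives the lower bound $c\min(1,D)$.

Next choose $\ell=1_u-1_{u'}$ with $\mathcal R(\ell)=R$, and put $\varphi=aL^+\ell/R$. By the maximum principle $\operatorname{osc}\varphi=a$, and $\mathcal E(\varphi)=a^2/R$. Taking $a=c\min(\rho,\sqrt R)$ gives the lower bound $c\min(1,\sqrt R)$.

*Lower bound from the bias.* We may now assume that $D+\sqrt R$ is below a small constant. Put $a=\rho/8$, and construct $x^\dagger$ from $x^*$ in three steps.

1. Round every position down to a multiple of $2a$.
2. In each group of $q$ nodes on one side with equal positions, move $\lfloor q/2\rfloor$ nodes up by $a$.
3. On each side, move one highest node up by $a$ and one lowest node down by $a$.

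Then $\operatorname{osc}(x^\dagger-x^*)\le\rho$, so $x^\dagger$ represents a parameter in the neighbourhood. Take $x^\dagger$ as the true point in the construction above. By Lemma 4(b), this changes $D$, $R$ and $B+R$ by bounded factors.

Sites on the same side are at least $a$ apart. A site with $q\ge2$ nodes has at least $q-1$ other nodes of its side within distance $2a$. Its mass in any row of $P$ is therefore at most $3/4$. A site with one node has mass at most $R/4$. Lemma 3(b) gives
$$\gamma_u\lesssim\kappa_u\quad\text{for all }u.\tag{A8}$$
If the site of $u$ has $q_u$ nodes, then $\lambda^2\le(\Pi^2)_{uu}\le\lambda^2+1/q_u$. The separation of the sites gives $\sum_i\kappa_i/q_i\lesssim\int F'\lesssim R$, and likewise for actors. Thus
$$\bar B\lesssim k+R,\qquad\text{where }k=\lambda^2\sum_u\kappa_u.$$

Take $\epsilon<a/3$. Throughout $\mathcal G_{2\epsilon}$ the extreme nodes do not change, so $L^+\ell^\circ$ remains the monotone potential. Apply Lemma 4(a) with $x=x(y)$ and $\tilde x=x^\dagger$:
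$$\kappa_u(x^\dagger)\lesssim\kappa_u\{x(y)\}+\epsilon^2\gamma_u+\omega_u(\ell^\circ).$$
By (A8), the middle term can be absorbed when $\epsilon$ is small in terms of $\rho$. So $\mathcal B_u(L^+\ell^\circ)\ge c\kappa_u(x^\dagger)-C\omega_u(\ell^\circ)$ throughout $\mathcal G_{2\epsilon}$. On $\Omega$ every edge is used, and (A1) gives
$$A(\ell^\circ)\ge ck-CR\quad\text{on }\Omega.\tag{A9}$$

Fix such an $\epsilon$. Choose $\lambda$ so that $k=\min(\sum_u\kappa_u,c_1)$, with $c_1$ so small that $C\bar B\le\epsilon/2$ in Lemma 6(c). Then $\mathbb P(\Omega^c)\lesssim D+\sqrt R$.

On $\Omega$ we have $\ell^{\circ\top}\delta\le2\epsilon$. If the MLE also exists, Lemma 7 gives
$$\ell^{\circ\top}\delta\le\operatorname{sp}\{x(\Pi Y)\}-\operatorname{sp}(x^\dagger)\le\operatorname{sp}(\hat x)-\operatorname{sp}(x^\dagger)\le2\operatorname{osc}(\hat x-x^\dagger).$$
By (A6), (A9) and Lemma 6,
$$2\,\mathbb E\min\{1,\operatorname{osc}(\hat x-x^\dagger)\}\ge\mathbb E(\ell^{\circ\top}\delta\,1_\Omega)\ge ck-C(D+\sqrt R).$$
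Lemma 4(b) gives $k+R\gtrsim\min(1,B)$. Adding a large multiple of the lower bound for $D+\sqrt R$ completes the proof. ∎

### Appendix B: Proofs for Theorem 2

(a) Scale $\mathbf c$ so that $\|\mathbf c\|_1=1$. There is a unit source $\ell$ with $\mathbf c^\top(\widehat{\boldsymbol\theta}-\boldsymbol\theta^*)=\ell^\top(\hat x-x^*)$ and $\mathcal R(\ell)=s^2$. Take $\lambda=1$ and $\epsilon=\Delta^{1/2}$. By Lemma 6(c), $\mathbb P(\Omega^c)\lesssim\Delta^{1/2}\to0$. The expansion now follows from (A6) and Lemma 6(a) and (b).

Its linear term is $\sum_{i,j}\xi_{ij}\nabla_{ij}L^+\ell$, which has variance $s^2$. The summands are independent and bounded by $Cs\sqrt R=o(s)$. Lindeberg's theorem gives the normal limit.

(b) Pass to a subsequence along which $B\ge c\sqrt R$. Use $x^\dagger$ and $\ell^\circ$ from Appendix A, with $\lambda=1$. The index $\Delta$ also tends to zero at $x^\dagger$. As in (a), $\mathbb P(\Omega)\to1$ and $\ell^{\circ\top}M/\mathcal R(\ell^\circ)^{1/2}$ converges to $N(0,1)$.

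By (A9), $A(\ell^\circ)+Z(\ell^\circ)\ge c'B-O_p(R)$ on $\Omega$. Since $\mathcal R(\ell^\circ)\lesssim R\to0$, the standardized error exceeds an asymptotically standard normal variable by a positive constant, with probability tending to one. ∎

### Appendix C: Proof of Corollary 1

Lemma 1 and (2) give $\kappa_u+\gamma_u\lesssim H_u$. Let $I$ be the smallest interval containing all positions. By Lemma 4(b), Lemma 1 and (1),
$$B\lesssim R+\sum_uH_u,\qquad R\lesssim\frac1{v_{(1)}}+\int_IH(t)\,dt.$$

(a) On $I=[0,\Lambda]$ we have $\mu\asymp m/\Lambda$ and $\nu\asymp n/\Lambda$. Hence $D\asymp(\Lambda\log n/m)^{1/2}$ and $\gamma_u\asymp H_u\asymp\Lambda^2/(mn)$. It follows that $R\lesssim\Lambda/m+\Lambda^3/(mn)$ and $B\asymp\Lambda^2/m$. Both claims follow.

(b) Put $\Lambda=\|\boldsymbol\theta^*\|_\infty$. All weights are at least $e^{-2\Lambda}/4$, so $D\lesssim e^\Lambda(\log n/m)^{1/2}$. Comparison with the network of equal weights gives $R\lesssim e^{2\Lambda}/m$. Summing over unit intervals gives $\sum_uH_u\lesssim(1+\Lambda)e^{2\Lambda}/m$. If the claimed bound is below one, then $1+\Lambda\lesssim\log n$, and the claim follows. ∎
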